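\documentclass[final,3p,times]{elsarticle}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\calo}{\mathcal{O}}
\newcommand{\cala}{\mathcal{A}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\cale}{\mathcal{E}}
\newcommand{\calf}{\mathcal{F}}
\newcommand{\cali}{\mathcal{I}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\calw}{\mathcal{W}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ov}{\overline}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\it Proof.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\begin{frontmatter}
\title{Global internal stabilization of the Navier--Stokes equations\\ by a linear Stratonovich noise}
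\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every smooth steady state of the Navier--Stokes equations with no-slip walls, in a smooth bounded connected domain $\calo\subset\rr^d$, $d=2,3$, is shown to be globally stabilizable by a linear Stratonovich noise. The controller is a time-independent operator of finite rank, with sensors and actuators in an arbitrary open subset $\calo_0$ of $\calo$, multiplied by one scalar white noise. For all initial data of finite energy, all weak solutions that satisfy the strong energy inequality converge to the steady state. The convergence holds with probability one at a prescribed exponential rate, and in mean square at some positive exponential rate. This extends Barbu's stabilization theorem from the linearized to the full system. The global part of the proof uses the recent controllability theorem of Huang, Liu and Zhuo.
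\end{abstract}
\end{frontmatter}

\section{Introduction and statement of the problem}

We study the stabilization by noise of a steady flow of the Navier--Stokes system
\begin{equation}\label{e1}
\begin{array}{l}
\displaystyle\frac{\partial X}{\partial t}-\nu\Delta X+(X\cdot\nabla)X=\nabla p+f_e+u\quad\mbox{in }(0,\infty)\times\calo,\\[2mm]
\nabla\cdot X=0,\qquad X|_{\partial\calo}=0,\qquad X(0)=x.
\end{array}
\end{equation}
Here $\calo\subset\rr^d$, $d=2,3$, is open, bounded and connected, with $C^\infty$ boundary, and $\nu>0$. We fix a stationary solution $X_e\in C^\infty(\ov\calo;\rr^d)$ of \eqref{e1} with $u=0$ and smooth force $f_e$. No smallness is assumed, so $X_e$ may be unstable and may coexist with other steady states or with a turbulent attractor.

Let $\calo_0\subset\calo$ be a nonempty open set and $\beta$ a real Brownian motion. We look for a controller of the form
\begin{equation}\label{e2}
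u=\sum_{j=1}^Ma_j\left(\int_{\calo_0}(X-X_e)\cdot\psi_j\,d\xi\right)\circ\dot\beta,\qquad a_j,\psi_j\in C_0^\infty(\calo_0;\rr^d),
\end{equation}
where $\circ$ indicates the Stratonovich integral. This feedback is linear and has no memory. It measures and acts only in $\calo_0$, and its gain is a white noise of mean zero. We prove that the fields $a_j,\psi_j$ can be chosen so that the closed loop converges exponentially to $X_e$ from \emph{every} initial state of finite energy.

The subject goes back to Arnold, Crauel and Wihstutz \cite{ACW}, who stabilized linear differential systems with negative trace by skew-symmetric Stratonovich noise. Their result was carried over to linear PDEs in \cite{CR}. Barbu \cite{B1} used it to stabilize the linear Oseen--Stokes system by a Stratonovich noise acting in $\calo_0$. His controller involves several Brownian motions and measures the velocity in all of $\calo$. In the last remark of \cite{B1} he asked whether such a controller stabilizes the Navier--Stokes system itself. He expected this for data close to $X_e$, and cautioned that it might fail in general. For It\^o noise, the linear result is in \cite{B2} and the local nonlinear result is due to Barbu and Da Prato \cite{BD}. Global stabilization by It\^o noise was obtained for $d=2$ in \cite{CLT}, with a noise acting on the whole velocity field.

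For deterministic feedback supported in an arbitrary $\calo_0$, local stabilization is well understood \cite{B3,BRS,BT,LPT}. The global results of the type \cite{AT,RS} need actuators distributed over the whole domain. Recently Huang, Liu and Zhuo \cite{HLZ} and Liao, L\"u, Wang and Zhang \cite{LLWZ} solved the problem of J.-L.~Lions on global open-loop controllability with no-slip walls. On this basis, semiglobal stabilization with sensors and actuators in arbitrary open sets was proved in \cite{HHLZ}. The controller there is nonlinear, has internal memory, depends on time, and is chosen according to the size of the initial data. We know of no earlier global stabilization theorem for \eqref{e1} with a linear controller, deterministic or stochastic, supported in an arbitrary open set.

The main difficulty comes from linearity. A linear feedback cannot be switched off far from $X_e$. There its large gains are no longer matched to the dynamics, and they may inject more energy than viscosity removes. Moreover, the controls that bring a large state to $X_e$ depend on that state in a very nonlinear way, while \eqref{e2} offers only one scalar gain. We deal with these points in three steps.

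First, we store a finite-dimensional compensator, of the kind introduced in \cite{Cu,Sc}, in the fluid itself, as the amplitudes of small eddies in $\calo_0$. These eddies are strongly damped by the strain of a suitable background flow, in the sense of Hopf \cite{Ho} and Doering and Constantin \cite{DC}. This gives a linear static feedback $K$ that stabilizes $X_e$ locally and keeps the nonlinear system dissipative at all amplitudes.

Second, we build one operator $R_1$ such that the feedback $K+h(t)R_1$ steers each point of a given ball close to $X_e$, for a suitable scalar function $h$. The value of $h$ selects a feedback from a list encoded in $R_1$.

Third, we find a noise whose Stratonovich correction is close to $K$ and whose fluctuation is close to a small multiple of $R_1$. The idea of producing a drift as the correction of a noise with small martingale part is that of Galeati \cite{Ga} and Flandoli and Luo \cite{FL}, who obtained eddy viscosity from transport noise. The conclusion then follows Khasminskii's principle \cite{Kh} that local stability in probability and recurrence imply global stability.

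\section{The globally stabilizing noise controller}

Let $H=\{v\in(L^2(\calo))^d;\ \nabla\cdot v=0,\ v\cdot n=0\mbox{ on }\partial\calo\}$ and $V=H\cap(H^1_0(\calo))^d$. We write $|\cdot|$ for the norm of $H$, $\|v\|=|\nabla v|$ for that of $V$, $\|\cdot\|_*$ for that of $V'$, and $|\cdot|_4$ for the $L^4$ norm. The bracket $\ip\cdot\cdot$ is the scalar product of $H$ or the duality of $V'$ and $V$. Let $P$ be the Leray projector and $A=-P\Delta$ the Stokes operator, with orthonormal eigenfunctions $\varphi_j$ and eigenvalues $\lambda_j\uparrow\infty$. Let $\Pi_n$ be the orthogonal projector on $H_n={\rm span}\{\varphi_1,\dots,\varphi_n\}$. We set
$$b(u,v,w)=\int_\calo(u\cdot\nabla)v\cdot w\,d\xi=\ip{B(u,v)}w,\qquad B(v)=B(v,v),$$
$$\cala=\nu A+\cala_0,\qquad \cala_0v=B(X_e,v)+B(v,X_e).$$
The operator $\cala_0$ is bounded from $V$ to $H$ and from $H$ to $V'$. We recall that $b(u,v,w)=-b(u,w,v)$ on $V$ and that $\|B(u,v)\|_*\le|u|_4|v|_4$; see \cite{Te}. The space of strong solutions on $[0,1]$ is
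$$\calw=H^1(0,1;H)\cap L^2(0,1;D(A))\subset C([0,1];V).$$

After shrinking $\calo_0$ and translating, we may assume that $\calo_0$ is a ball centered at the origin with $\ov\calo_0\subset\calo$. Let
$$\calu=\{P\phi;\ \phi\in C_0^\infty(\calo_0;\rr^d)\},\qquad
\cald=\{\phi\in C_0^\infty(\calo_0;\rr^d);\ \nabla\cdot\phi=0\}\subset\calu\cap V.$$
Then $A\cald\subset\cald$, $\cala\cald\subset\calu$ and $\cala^*\cald\subset\calu$. We denote by $a\otimes\psi$ the operator $v\mapsto\ip v\psi a$, and we call \emph{internal} the elements of
$$\cali={\rm span}\{a\otimes\psi;\ a,\psi\in\calu\}\subset L(H).$$
The controllers \eqref{e2} correspond exactly to the operators $R\in\cali$. In terms of $v=X-X_e$, the closed loop system is
\begin{equation}\label{e3}
dv+(\cala v+B(v))\,dt=Rv\circ d\beta=\tfrac12R^2v\,dt+Rv\,d\beta,\qquad v(0)=x-X_e.
\end{equation}
As usual, the last expression defines the Stratonovich differential.

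A \emph{weak solution} consists of a filtered probability space $(\Omega,\calf,\{\calf_t\},\PP)$ satisfying the usual conditions, an $\{\calf_t\}$-Brownian motion $\beta$, and an adapted process $v$ with the following properties. Its paths belong to $C_w([0,\infty);H)\cap L^2_{\rm loc}([0,\infty);V)$, and it satisfies \eqref{e3} in $V'$. Moreover, $\PP$-a.s., the strong energy inequality
\begin{equation}\label{e4}
|v(t)|^2\le|v(s)|^2+S(t)-S(s),\qquad\forall t\ge s,
\end{equation}
holds for $s=0$ and for almost every $s>0$, where
$$S(t)=\int_0^t\left(-2\ip{\cala v}v+\ip{R^2v}v+|Rv|^2\right)ds+2\int_0^t\ip{Rv}v\,d\beta.$$
Weak solutions exist for every $x\in H$ by the Galerkin method \cite{FG,FR}. The noise terms pass to the limit in the energy identity because $R$ has finite rank. For $d=2$ the solution is pathwise unique and \eqref{e4} is an equality. For $d=3$ we use neither uniqueness nor the Markov property.

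The main result is the following.

\begin{theorem}\label{t1}
Let $d=2$ or $3$, let $X_e$ be a smooth steady state, let $\calo_0\subset\calo$ be nonempty and open, and let $\gamma>0$. Then there are $R\in\cali$ and constants $C,\kappa>0$ such that, for every $x\in H$ and every weak solution $v=X-X_e$ of \eqref{e3},
\begin{gather}
\EE|X(t)-X_e|^2\le Ce^{-\kappa t}|x-X_e|^2,\qquad\forall t\ge0,\label{e5}\\
\PP\Big[\sup_{t\ge0}e^{\gamma t}|X(t)-X_e|<\infty\Big]=1.\label{e6}
\end{gather}
Moreover, for every $\lambda>0$,
\begin{equation}\label{e7}
\PP\Big[|X(t)-X_e|\le\lambda e^{-\gamma t}|x-X_e|,\ \forall t\ge0\Big]\ge1-C\lambda^{-2}-C|x-X_e|^2.
\end{equation}
The norm of $R$ in $L(V,H)$ can be taken arbitrarily small.
\end{theorem}

The operator $R$ and the constants $C,\kappa$ are independent of $x$. The almost sure rate $\gamma$ is prescribed, while the mean square rate $\kappa$ is not.

We use two known results. The first is unique continuation for the Stokes system with lower order terms; see Fabre \cite{Fa}, and also \cite{B3,BT} for the statement on eigenfunctions.

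\begin{itemize}
\item[(i)] {\it No eigenfunction of $\cala$ or $\cala^*$ vanishes identically on $\calo_0$. Moreover, let $v,p$ and the solenoidal fields $Y_1,Y_2$ be smooth on $[t_1,t_2]\times\ov\calo$, with
$$v_t-\nu\Delta v+(Y_1\cdot\nabla)v+(v\cdot\nabla)Y_2=\nabla p,\qquad\nabla\cdot v=0.$$
If $v=0$ on $(t_1,t_2)\times\calo_0$, then $v\equiv0$.}
\end{itemize}
The second is Theorem~4 of the preprint \cite{HLZ}, applied with the background field $X_e$.

\begin{itemize}
\item[(ii)] {\it For every $T>0$ and $v_0\in V$, there are $g\in C_0^\infty((0,T)\times\calo_0;\rr^d)$ and $v\in H^1(0,T;H)\cap L^2(0,T;D(A))$ such that $v'+\cala v+B(v)=Pg$, $v(0)=v_0$ and $v(T)=0$.}
\end{itemize}

\section{The design of a dissipative linear feedback}

We first construct the operator which will play the role of $\frac12R^2$. For $K\in\cali$ we put $\cala_K=\cala-K$.

\begin{proposition}\label{p2}
For every $\gamma>0$ there are $K\in\cali$, a field $y\in V\cap C^\infty(\ov\calo)$, a constant $c_0>0$ and a symmetric coercive operator $G\in L(H)$, such that $G-I$ has finite rank with range in $V\cap C^\infty(\ov\calo)$ and, for all $v\in V$,
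\begin{align}
\ip{\cala_Kv}{Gv}&\ge\gamma\ip{Gv}v+c_0\|v\|^2,\label{e8}\\
\ip{\cala_Kv}v+b(v,y,v)&\ge c_0\|v\|^2.\label{e9}
\end{align}
\end{proposition}

Inequality \eqref{e8} will give stability near $X_e$. Inequality \eqref{e9} will show that $|v-y|^2$ decreases at large amplitude.

\medskip
\begin{proof}
{\it Step 1. Feedback and observer gains.} The operator $\cala$ has compact resolvent, $-\cala$ generates an analytic semigroup, and only finitely many eigenvalues satisfy ${\rm Re}\,\lambda\le\gamma$. By (i), there are finitely many $a_i\in\calu$ such that no eigenfunction of $\cala^*$ with ${\rm Re}\,\lambda\le\gamma$ is orthogonal to all of them. The Hautus test and pole shifting on the corresponding real spectral subspace give an operator $F=\sum a_i\otimes f_i$, $f_i\in H$, for which the spectrum of $\cala+F$ lies in $\{{\rm Re}\,\lambda>\gamma\}$. Exchanging $\cala$ and $\cala^*$, we get $L=\sum l_i\otimes\psi_i$, with $l_i\in H$ and $\psi_i\in\calu$, such that $\cala+L$ has the same property.

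We claim that there are $m$ and a symmetric operator $G_F\ge I$, with $G_F-I=\Pi_m(G_F-I)\Pi_m$, such that
\begin{equation}\label{e10}
\ip{(\cala+F)v}{G_Fv}\ge\gamma\ip{G_Fv}v+\tfrac\nu2\|v\|^2,\qquad\forall v\in V.
\end{equation}
Indeed, let $\wt\cala=\cala+F-\gamma I$ and $\Lambda=\int_0^\infty e^{-t\wt\cala^*}e^{-t\wt\cala}dt\ge0$. The integrand is compact from $H$ to $V$, with norm at most $Ct^{-1/2}e^{-ct}$, so $\Lambda$ is compact from $H$ to $V$. For $v\in V$ we have $2\ip{\wt\cala v}{\Lambda v}=|v|^2$ and $\ip{\wt\cala v}v\ge\nu\|v\|^2-C_0|v|^2$ with some $C_0>0$. Hence $\ip{\wt\cala v}{(I+2C_0\Lambda)v}\ge\nu\|v\|^2$. By compactness, $\Pi_m\Lambda\Pi_m\to\Lambda$ in $L(H,V)$, and so $G_F=I+2C_0\Pi_m\Lambda\Pi_m$ satisfies \eqref{e10} for large $m$. We define $G_L$ in the same way from $\cala+L$, with the same $m$.

\smallskip
{\it Step 2. Small eddies and a background flow.} Let $n\ge m$. In this step the third component of the fields is omitted if $d=2$. Take $q\in C_0^\infty(\rr^d)$ with $\int(\partial_2q)^2>\int(\partial_1q)^2$. Let $\hat e_1,\dots,\hat e_n$ be dilated translates of $(\partial_2q,-\partial_1q,0)$, normalized in $L^2$, with disjoint supports in the unit ball. Let $\chi\in C_0^\infty(\{|\xi|<2\})$ be equal to one on the unit ball, and put
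$$\hat Y=k\,\big(\partial_2(\chi\xi_1\xi_2),-\partial_1(\chi\xi_1\xi_2),0\big).$$
On the unit ball $\hat Y=k(\xi_1,-\xi_2,0)$. We can therefore choose $k>0$ so that $\int(\hat e_i\cdot\nabla)\hat Y\cdot\hat e_j=\delta_{ij}$. For small $\ell>0$ the fields
$$e_j(\xi)=\ell^{-d/2}\hat e_j(\xi/\ell),\qquad Y(\xi)=\ell\,\hat Y(\xi/\ell)$$
belong to $\cald$. Let $P_E$ be the orthogonal projector on $E={\rm span}\{e_1,\dots,e_n\}$ and let $Q=I-P_E$. For $v\in V$ we write $\zeta=P_Ev$ and $w=Qv$.

In the rest of the proof, $C$ is independent of $n$ and $\ell$, and $C_n$ is independent of $\ell$. We have $b(\zeta,Y,\zeta)=|\zeta|^2$. The gradient of $Y$ is bounded uniformly in $\ell$ and is supported in $\{|\xi|<2\ell\}$. Also $\int_{|\xi|<2\ell}|w|^2\le C\ell^{d/2}|w|_4^2\le C\ell^{d/2}\|w\|^2$. Young's inequality then gives
\begin{equation}\label{e11}
b(v,Y,v)\ge\tfrac12|\zeta|^2-C_n\ell^{d/2}\|w\|^2.
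\end{equation}
Each $e_j$ has mean zero, so $|\ip\phi{e_j}|\le C_n\ell^{d/2+1}|\phi|$ for $\phi\in H_n$. Since $\|e_j\|\le C_n/\ell$, we also have
\begin{equation}\label{e12}
\|P_E\phi\|\le C_n\ell^{d/2}|\phi|,\qquad\forall\phi\in H_n.
\end{equation}

\smallskip
{\it Step 3. The operator $K$.} Let $J=\sum_{j=1}^n\varphi_j\otimes e_j$. Then $JJ^*=\Pi_n$, $J^*J=P_E$, $JQ=0$ and $QJ^*=0$. We put $z=Jv\in H_n$ and $\wt w=w-z$. Thus $|z|=|\zeta|$, and $z$ will serve as an estimate of $w$. We define $K$ by
\begin{equation}\label{e13}
\cala_Kv=Q(\cala w+Fz)+J^*\big((\cala+F)z-L\wt w\big).
\end{equation}
Explicitly,
$$K=P_E\cala+Q\cala P_E-QFJ-J^*(\cala+F+L)J+J^*LQ.$$
Each of these five terms is internal, because $e_j,\cala e_j,\cala^*e_j,a_i,\psi_i\in\calu$ and $Q\calu\subset\calu$.

\smallskip
{\it Step 4. Proof of \eqref{e8}.} For $\theta\in(0,1)$, let $G$ be the symmetric operator defined by
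$$\ip{Gv}v=\theta\ip{G_Fz}z+\ip{G_L\wt w}{\wt w}.$$
It is coercive, since $|v|^2=|w|^2+|z|^2$. The range of $G-I$ is contained in $H_n+E$. By \eqref{e13},
\begin{align*}
J\cala_Kv&=\Pi_n\big((\cala+F)z-L\wt w\big),\\
(Q-J)\cala_Kv&=(\cala+L)\wt w+f_n-P_E(\cala w+Fz),
\end{align*}
where $f_n=(I-\Pi_n)((\cala_0+F)z-L\wt w)$. Here we have used $Az\in H_n$. Clearly $\|f_n\|_*\le C\lambda_{n+1}^{-1/2}(\|z\|+\|\wt w\|)$. Since $P_Ew=0$, we have $P_EG_L\wt w=P_E\phi$ with $\phi=(G_L-I)\wt w-z\in H_n$. Hence, by \eqref{e12},
$$|\ip{P_E(\cala w+Fz)}{G_L\wt w}|=|\ip{\cala w+Fz}{P_E\phi}|\le C_n\ell^{d/2}(\|z\|^2+\|\wt w\|^2).$$
Now $\ip{\cala_Kv}{Gv}=\theta\ip{J\cala_Kv}{G_Fz}+\ip{(Q-J)\cala_Kv}{G_L\wt w}$ and $G_Fz\in H_n$. So \eqref{e10} and its analogue for $G_L$ yield
$$\ip{\cala_Kv}{Gv}-\gamma\ip{Gv}v\ge\tfrac\nu2\big(\theta\|z\|^2+\|\wt w\|^2\big)-C\theta\|z\|\,\|\wt w\|-\big(C\lambda_{n+1}^{-1/2}+C_n\ell^{d/2}\big)\big(\|z\|^2+\|\wt w\|^2\big).$$
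We choose $\theta$ small and then $n$ large. For all small $\ell$, the right-hand side is then at least $\frac{\nu\theta}8(\|z\|^2+\|\wt w\|^2)$. For fixed $\ell$ this dominates a positive multiple of $\|v\|^2$, because $v=\wt w+z+J^*z$.

\smallskip
{\it Step 5. Proof of \eqref{e9}.} By \eqref{e13},
$$\ip{\cala_Kv}v=\ip{\cala w+Fz}w+\ip{(\cala+F)z-L\wt w}z\ge\nu\|w\|^2+b(w,X_e,w)-C_n|\zeta|(|\zeta|+|w|).$$
Moreover, $|b(w,X_e,w)-b(v,X_e,v)|\le C|\zeta|(|\zeta|+|w|)$. Therefore
$$\ip{\cala_Kv}v-b(v,X_e,v)\ge\tfrac{3\nu}4\|w\|^2-k_n|\zeta|^2,$$
where $k_n>0$ does \emph{not} depend on $\ell$. We take $y=2(k_n+1)Y-X_e$. By \eqref{e11}, if $\ell$ is small enough,
$$\ip{\cala_Kv}v+b(v,y,v)\ge\tfrac\nu2\|w\|^2+|\zeta|^2.$$
We now fix $\ell$. As $E$ is finite-dimensional, \eqref{e9} follows.
\end{proof}

From now on $K,G,y,c_0$ are fixed.

\section{The design of the noise operator}

\subsection{Steering by one scalar gain}

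The next result says that one scalar input suffices to bring each point of a ball of $V$ close to the origin, up to a small residual $g$. It is essential that $C_*$ be independent of $\mu$.

\begin{proposition}\label{p3}
Let $\rho_1,r_0>0$ and $\calk=\{v_0\in V;\ \|v_0\|\le\rho_1\}$. There is $C_*>0$ such that, for every $\mu\in(0,1)$, one can find $R_1\in\cali$ with the following two properties. First,
\begin{equation}\label{e14}
|\ip{R_1v}v|\le\tfrac\nu2\|v\|^2+C_*\|v\|\,|v|,\qquad\forall v\in V.
\end{equation}
Second, for every $v_0\in\calk$ there are an affine function $h:[0,1]\to[0,1]$, $Z\in\calw$ and $g\in L^2(0,1;V')$ such that
\begin{gather}
Z'+\cala_KZ+B(Z)=h(t)R_1Z+g,\label{e15}\\
\sup_t\|Z(t)\|\le C_*,\qquad|Z(0)-v_0|+\|g\|_{L^2(0,1;V')}\le C_*\mu,\qquad|Z(1)|\le r_0+C_*\mu.\label{e16}
\end{gather}
\end{proposition}

For the proof we consider the system with a time-dependent gain $N\in L^2(0,1;L(H))$,
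\begin{equation}\label{e17}
z'+\cala_Kz+B(z)=N(t)z,\qquad z(0)=v_0.
\end{equation}
Let $\ov\cali$ denote the closure of $\cali$ in $L(H)$.

\begin{lemma}\label{l4}
For every $v_0\in V$ and $r_0>0$, there is $N\in L^2(0,1;\ov\cali)$ such that \eqref{e17} has a solution $z\in\calw$ with $|z(1)|<r_0$.
\end{lemma}

\begin{proof}
We may assume $v_0\ne0$. The local strong solution of $\bar z'+\cala\bar z+B(\bar z)=0$, $\bar z(0)=v_0$, is smooth and nonzero for small $t>0$. By (i) with $Y_1=X_e+\bar z$ and $Y_2=X_e$, there is $t_0\in(0,1)$ such that $\bar z(t_0)$ does not vanish identically on $\calo_0$. Using (ii) on $[t_0,1]$, we extend $\bar z$ to an element of $\calw$ which satisfies $\bar z(1)=0$ and solves the equation with a force supported in $\calo_0$.

Choose $t_1\in(t_0,1)$ such that $|\bar z(t)|_{L^2(\calo_0)}$ is bounded below by a positive constant on $[t_0,t_1]$. Choose a smooth $\chi:[0,1]\to[0,1]$ equal to $0$ on $[0,t_0]$ and to $1$ on $[t_1,1]$. The set $\{\bar z(t)|_{\calo_0};\ t_1\le t\le1\}$ is compact in $L^2(\calo_0)$, so it contains no ball of the infinite-dimensional space $\cald$. Hence there is $a\in\cald$, with $|a|$ as small as we wish, such that $-a$ is not in this set. If $|a|$ is small enough, $z=\bar z+\chi a$ satisfies $|z(1)|<r_0$ and
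$$\min_{t_0\le t\le1}|z(t)|_{L^2(\calo_0)}>0.$$
All the terms created by $\chi a$ in the equation are supported in $\calo_0$ before projection. Thus $z'+\cala z+B(z)=u$, with $u\in L^2(0,1;\ov\calu)$ and $u=0$ on $(0,t_0)$. It remains to take $N=-K$ on $(0,t_0)$ and
$$N(t)=-K+|z(t)|_{L^2(\calo_0)}^{-2}\;u(t)\otimes P({\bf1}_{\calo_0}z(t))$$
on $(t_0,1)$.
\end{proof}

\begin{lemma}\label{l5}
Let $\rho_1,r_0>0$. There are a polynomial $\caln(h)=\sum_{k=2}^{k_0}h^kN_k$ with coefficients $N_k\in\cali$, and a constant $C$, with the following property. For each $v_0\in\calk$ there is an affine function $h:[0,1]\to[0,1]$ such that \eqref{e17} with $N(t)=\caln(h(t))$ has a solution satisfying $\|z\|_\calw\le C$ and $|z(1)|<r_0$.
\end{lemma}

\begin{proof}
We first recall the stability of strong solutions. Let $z\in\calw$ solve \eqref{e17} with data $(v_0,N)$, $v_0\in\calk$. Let $v_0^i\in\calk$ converge to $v_0$ in $H$, and let $N^i\to N$ in $L^2(0,1;L(H))$. The corresponding local strong solutions $z_i$ satisfy
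$$\frac d{dt}\|z_i\|^2+\nu|Az_i|^2\le C\|z_i\|^6+C(1+\|N^i\|_{L(H)}^2)\|z_i\|^2.$$
Put $\rho'=\rho_1+1+\sup_t\|z(t)\|$. Starting from any time at which $\|z_i\|\le\rho'$, the solution $z_i$ can therefore be continued for a time $\tau>0$ (or up to $t=1$), with $\tau$ and the strong norm bounds independent of $i$. On the other hand, the energy estimate for $z_i-z$ gives
$$\sup_t|z_i-z|^2+\int\|z_i-z\|^2dt\le C\big(|v_0^i-v_0|^2+\|N^i-N\|^2_{L^2(0,1;L(H))}\big)$$
on the interval of existence. For large $i$, every subinterval of length $\tau/2$ thus contains a time at which $\|z_i\|\le\rho'$. It follows that the $z_i$ exist on $[0,1]$, are bounded in $\calw$, and satisfy $z_i(1)\to z(1)$ in $H$.

We combine this with Lemma~\ref{l4} and the compactness of $\calk$ in $H$. We obtain $N^1,\dots,N^{i_0}\in L^2(0,1;\ov\cali)$ and $\varepsilon,C>0$ with the following property. For each $v_0\in\calk$ there is $i$ such that, whenever $\|N-N^i\|_{L^2(0,1;L(H))}<\varepsilon$, problem \eqref{e17} has a solution with $\|z\|_\calw\le C$ and $|z(1)|<r_0$.

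Let $h_1,\dots,h_{i_0}$ be affine bijections of $[0,1]$ onto disjoint subintervals of $[\frac12,1]$. Define $\wt N\in L^2(\frac12,1;\ov\cali)$ by $\wt N(h_i(t))=N^i(t)$, and by $\wt N=0$ outside these subintervals. Polynomials with coefficients in $\cali$ are dense in $L^2(\frac12,1;\ov\cali)$. Approximating $h^{-2}\wt N(h)$, we find $\caln$ such that $\|\caln\circ h_i-N^i\|_{L^2(0,1;L(H))}<\varepsilon$ for every $i$.
\end{proof}

\noindent{\it Proof of Proposition~\ref{p3}.}
We write the polynomial of Lemma~\ref{l5} as a finite sum
$$\caln(h)=\sum_ih^{k_i+1}a_i\otimes\psi_i,\qquad k_i\ge1,\quad a_i,\psi_i\in\calu.$$
Each monomial will be realized by a chain of $k_i$ rapidly relaxing modes. A sequence in $\cald$ which is orthonormal in $V$ tends to zero in $L^4$. So we can choose fields $e_{ij}\in\cald$, $1\le j\le k_i$, which are orthonormal in $V$ and satisfy $|e_{ij}|_4\le\mu$. We set
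\begin{equation}\label{e18}
R_1=\sum_i\Big(\nu Ae_{i1}\otimes\psi_i+\frac\nu2\sum_{j=1}^{k_i-1}Ae_{i,j+1}\otimes Ae_{ij}+2^{k_i-1}a_i\otimes Ae_{ik_i}\Big)\in\cali.
\end{equation}
Below, the constants are independent of $\mu$, of the choice of the $e_{ij}$, and of $v_0\in\calk$. Bessel's inequality in $V$ reads $\sum_{i,j}\ip v{Ae_{ij}}^2\le\|v\|^2$, and it implies \eqref{e14}.

Given $v_0\in\calk$, let $h$ and $z$ be as in Lemma~\ref{l5}. We put
$$Z=z+\zeta,\qquad\zeta=\sum_{i,j}\alpha_{ij}(t)e_{ij},\qquad\alpha_{ij}=2^{1-j}h^j\ip z{\psi_i}.$$
The $\alpha_{ij}$ are bounded in $H^1(0,1)$. Hence $Z\in\calw$, $\|\zeta\|\le C$, $|\zeta|_4\le C\mu$ and $\|\zeta'\|_{L^2(0,1;H)}\le C\mu$. We also have
$$\ip Z{\psi_i}=\ip z{\psi_i}+O(\mu),\qquad\ip Z{Ae_{ij}}=\alpha_{ij}+O(\mu|Az|),\qquad\|Ae_{ij}\|_*=1,$$
while, by definition,
$$h\ip z{\psi_i}=\alpha_{i1},\qquad\tfrac12h\alpha_{ij}=\alpha_{i,j+1},\qquad2^{k_i-1}h\alpha_{ik_i}=h^{k_i+1}\ip z{\psi_i}.$$
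Substituting in \eqref{e18}, we obtain
$$hR_1Z=\nu A\zeta+\caln(h)z+g_1,\qquad\|g_1\|_*\le C\mu(1+|Az|).$$
On the other hand,
$$Z'+\cala_KZ+B(Z)=\nu A\zeta+\caln(h)z+g_2,\qquad g_2=\zeta'+(\cala_0-K)\zeta+B(z,\zeta)+B(\zeta,z)+B(\zeta),$$
and $\|g_2\|_*\le C(|\zeta'|+\mu)$. Thus \eqref{e15} and \eqref{e16} hold with $g=g_2-g_1$.\hfill$\Box$

\subsection{A noise with prescribed correction and fluctuation}

\begin{lemma}\label{l6}
Let $K,R_1\in\cali$ and $\delta>0$. There are $R\in\cali$ and $\eta>0$ such that, for all $v\in V$,
\begin{equation}\label{e19}
|Rv|+|(\tfrac12R^2-K)v|+|(\eta^{-1}R-R_1)v|\le\delta\|v\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $K=\sum_ja_j\otimes\psi_j$ and let $s\in(0,1)$. The fields of $\cald$ that are orthogonal in $H$ to all $a_j,\psi_j$ and to the ranges of $R_1$ and $R_1^*$ form an infinite-dimensional space. Since orthonormal sequences of $H$ tend to zero in $V'$, this space contains fields $f_j$, orthonormal in $H$, with $\|f_j\|_*\le s^2$. Let
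$$R_0=\sum_j\big(s\,f_j\otimes\psi_j+2s^{-1}a_j\otimes f_j\big).$$
By the orthogonality relations,
$$R_0^2-2K=2\sum_{i,j}\ip{a_j}{\psi_i}f_i\otimes f_j,\qquad R_0R_1=s\sum_jf_j\otimes R_1^*\psi_j,\qquad R_1R_0=2s^{-1}\sum_jR_1a_j\otimes f_j.$$
These three operators, and $R_0$ itself, have norm $O(s)$ in $L(V,H)$. For $R=R_0+\eta R_1$ and $\eta\le1$, the left-hand side of \eqref{e19} is therefore at most $C(\eta+s/\eta)\|v\|$. We choose $\eta$ small, and then $s$.
\end{proof}

\section{The proof of Theorem \ref{t1}}

\subsection{Energy estimates}

In dimension three the energy inequality may fail at a given stopping time. We therefore use a corrected energy. For a weak solution, let $\cale(t)$ be the essential limit of $|v(s)|^2$ as $s\downarrow t$. This limit exists because, by \eqref{e4}, $|v|^2-S$ is nonincreasing on a set of full measure. The process $\cale$ is adapted and right-continuous. By weak continuity of $v$ and \eqref{e4}, it satisfies $\cale(0)=|v(0)|^2$ and, $\PP$-a.s.,
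\begin{equation}\label{e20}
\cale(t)\ge|v(t)|^2\ \ \forall t,\qquad\cale(t)=|v(t)|^2\ \mbox{ for a.e. }t,\qquad\cale-S\ \mbox{ is nonincreasing.}
\end{equation}
In this section, a \emph{solution} is a pair $(v,\cale)$ such that $v$ satisfies \eqref{e3} with the path regularity required above, $\cale$ is adapted and right-continuous, \eqref{e20} holds, and $\EE\,\cale(0)<\infty$. The initial values may be random, and $\cale(0)>|v(0)|^2$ is allowed. This class is preserved by conditioning on an event of $\calf_0$ of positive probability. It is also preserved by a shift by a bounded stopping time, since $\cale$ is integrable at such times by Gronwall's lemma.

An inequality between stochastic differentials means that the difference of the two integrated sides is nonincreasing. The letter $M$ now denotes continuous local martingales, which are removed by localization and Fatou's lemma. We put
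$$\Gamma(v)=\cala_Kv+B(v)-(\tfrac12R^2-K)v,$$
so that \eqref{e3} reads $dv+\Gamma(v)dt=Rv\,d\beta$. For a deterministic $Z\in\calw$, we define
$$\Psi=\cale-|v|^2+\ip{Gv}v,\qquad\Theta_Z=\cale-|v|^2+|v-Z|^2.$$
There is $C_G\ge1$ such that $C_G^{-1}\cale\le\Psi\le C_G\cale$. The differences $\Psi-\cale$ and $\Theta_Z-\cale$ involve $v$ only through test functions in $V$. Hence \eqref{e20} and It\^o's formula give
\begin{align}
d\Psi&\le\big(-2\ip{\Gamma(v)}{Gv}+\ip{GRv}{Rv}\big)dt+dM,\label{e21}\\
d\Theta_Z&\le\big(-2\ip{\Gamma(v)+Z'}{v-Z}+|Rv|^2\big)dt+2\ip{Rv}{v-Z}d\beta.\label{e22}
\end{align}
In particular, $\Psi$ has only downward jumps.

\begin{lemma}\label{l7}
There are positive constants $\delta_0,r,c_1$ and $C_1\ge r^2$ with the following property. Suppose that $R\in\cali$ satisfies
\begin{equation}\label{e23}
|Rv|+|(\tfrac12R^2-K)v|\le\delta_0\|v\|,\qquad\forall v\in V.
\end{equation}
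For any solution, let $U=\min(\Psi/r^2,1)$ and $\sigma=\inf\{t\ge0;\ \Psi(t)\ge r^2\}$. Then $U(t)$ and $e^{2\gamma(t\wedge\sigma)}U(t\wedge\sigma)$ are supermartingales and, for all $t\ge0$,
\begin{gather}
\EE[e^{2\gamma t}U(t);\,\sigma>t]+\PP[\sigma\le t]\le\EE U(0),\label{e24}\\
\EE\int_0^1\|v\|^2ds\le C_1(1+\EE\Psi(0)),\label{e25}\\
\EE\Psi(t)\le C_1e^{-c_1t}\EE\Psi(0)+C_1\EE U(0).\label{e26}
\end{gather}
The constants do not depend on $R$.
\end{lemma}

\begin{proof}
We have $|\ip{B(v)}{Gv}|=|b(v,(G-I)v,v)|\le C|v|^3$. By \eqref{e8} and \eqref{e21}, for small $\delta_0$,
\begin{equation}\label{e27}
d\Psi\le\big(-2\gamma\Psi-c_0\|v\|^2+C|v|^3\big)dt+dM.
\end{equation}
We choose $r$ so that $C|v|^3\le c_0\|v\|^2$ whenever $|v|^2\le C_Gr^2$. Then $d\Psi\le-2\gamma\Psi dt+dM$ up to time $\sigma$. Note that $\sigma=0$ exactly when $\Psi(0)\ge r^2$. If $0<\sigma<\infty$, then $\Psi(\sigma)=r^2$, because $\Psi$ is right-continuous with downward jumps. It follows that $e^{2\gamma(t\wedge\sigma)}U(t\wedge\sigma)$ is a supermartingale, and this gives \eqref{e24}. Since $U\le1$, \eqref{e24} implies $\EE U(t)\le\EE U(0)$. Applying this to shifted and conditioned solutions, we see that $U$ is a supermartingale.

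Next we take $Z\equiv y$ in \eqref{e22}, on the whole half-line, and put $\Phi=\Theta_y$. Since $\ip{B(v)}{v-y}=b(v,y,v)$, inequality \eqref{e9} gives, for small $\delta_0$,
$$d\Phi\le(-c_0\|v\|^2+C)dt+dM.$$
The processes $1+\Phi$ and $1+\Psi$ are comparable, so \eqref{e25} follows. By Poincar\'e's inequality we also have $d\Phi\le(-c_1\Phi+C)dt+dM$. Therefore $e^{c_1t}(\Phi-C/c_1)$ is a supermartingale and, for every stopping time $\tau\le t$,
$$\EE[\Psi(t)\,|\,\calf_\tau]\le Ce^{-c_1(t-\tau)}\Psi(\tau)+C.$$
We use this with $\tau=\sigma\wedge t$ on the event $\{\sigma\le t\}$, and obtain
$$\EE\Psi(t)\le Ce^{-c_1t}\EE\Psi(0)+C(1+r^2)\PP[\sigma\le t]+r^2\EE[U(t);\,\sigma>t].$$
Together with \eqref{e24}, this proves \eqref{e26}.
\end{proof}

\subsection{The choice of the controller}

We fix $\rho=4C_1$. Since this radius does not depend on $R$, we can now adapt $R$ to it.

\begin{lemma}\label{l8}
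There are $R\in\cali$ satisfying \eqref{e23}, with arbitrarily small norm in $L(V,H)$, and $p_0\in(0,1)$, such that every solution with $\Psi(0)\le\rho$, $\PP$-a.s., satisfies $\EE U(2)\le1-p_0$.
\end{lemma}

\begin{proof}
We apply Proposition~\ref{p3} with $\rho_1^2=4C_1(1+\rho)$ and $r_0^2=r^2/(32C_G)$, and obtain $C_*$. Let $\mu\in(0,1)$ and $\delta\le\delta_0$ be small numbers, to be fixed below, with $C_*\mu\le r_0$ and $\delta^2\le\nu/8$. Let $R_1$ be given by Proposition~\ref{p3}, and then let $R$ and $\eta$ be given by Lemma~\ref{l6}. We cover $\calk$ by $n_\mu$ balls of $H$ of radius $\mu$, centered in $\calk$.

Consider a solution with $\Psi(0)\le\rho$. By \eqref{e20}, \eqref{e25} and Fubini's theorem, there is a deterministic $s\in(0,1)$ such that $\cale(s)=|v(s)|^2$, $\PP$-a.s., and $\EE\|v(s)\|^2\le\rho_1^2/2$. Then $\PP[v(s)\in\calk]\ge\frac12$. Hence, for some $v_0\in\calk$,
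\begin{equation}\label{e28}
\PP[|v(s)-v_0|\le\mu]\ge(2n_\mu)^{-1}.
\end{equation}
We shift time by $s$ and condition on this event, keeping the same notation. Let $h,Z,g$ be associated with $v_0$ by Proposition~\ref{p3}. Then $\Theta_Z(0)\le(1+C_*)^2\mu^2$. We define $\wt\PP$ on $\calf_1$ by
$$\frac{d\wt\PP}{d\PP}=\exp\Big(\eta^{-1}\int_0^1h\,d\beta-\tfrac12\eta^{-2}\int_0^1h^2dt\Big).$$
By Girsanov's theorem, $\wt\beta=\beta-\eta^{-1}\int_0^th\,ds$ is a Brownian motion under $\wt\PP$. Put $w=v-Z$. By \eqref{e15} and \eqref{e22},
\begin{align*}
d\Theta_Z\le{}&\big(-2\ip{\cala_Kw}w-2b(w,Z,w)+2h\ip{R_1w}w-2\ip gw+|Rv|^2\big)dt\\
&+2\ip{(\tfrac12R^2-K)v+h(\eta^{-1}R-R_1)v}w\,dt+2\ip{Rv}w\,d\wt\beta.
\end{align*}
We have $\ip{\cala_Kw}w\ge\nu\|w\|^2-C|w|^2$. Since $d\le3$ and $\|Z\|\le C_*$, we also have
$$|b(w,Z,w)|\le C_*|w|_4^2\le\tfrac\nu8\|w\|^2+C|w|^2.$$
Using \eqref{e14}, \eqref{e19} and $\|v\|\le\|w\|+C_*$, we bound the drift by
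$$-\tfrac\nu2\|w\|^2+C\big(|w|^2+\|w\|\,|w|+\|g\|_*\|w\|+\delta^2\big)\le C\big(|w|^2+\|g\|_*^2+\delta^2\big).$$
By Gronwall's lemma and \eqref{e16},
$$\wt\EE\,\Theta_Z(1)\le C_2(\mu^2+\delta^2),$$
where $C_2$ is independent of $\mu$, $\delta$, $v_0$ and the solution. We now fix $\mu$ and $\delta$ so that the right-hand side is at most $r^2/(16C_G)$. This determines $R$, and $\delta$ may be taken arbitrarily small.

We have $|Z(1)|\le2r_0$, and so
$$\Psi(1)\le2C_G\big(\Theta_Z(1)+|Z(1)|^2\big)\le2C_G\Theta_Z(1)+r^2/4.$$
By Markov's inequality, the event $\Omega_1=\{\Psi(1)\le r^2/2\}$ satisfies $\wt\PP[\Omega_1]\ge\frac12$. Since $\EE(d\wt\PP/d\PP)^2\le e^{1/\eta^2}$, the Cauchy--Schwarz inequality gives $\PP[\Omega_1]\ge\frac14e^{-1/\eta^2}$.

We return to the original solution. By \eqref{e28}, $U(s+1)\le\frac12$ with probability at least $e^{-1/\eta^2}/(8n_\mu)$. As $U\le1$ is a supermartingale, the lemma holds with $p_0=e^{-1/\eta^2}/(16n_\mu)$.
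\end{proof}

\subsection{Exponential convergence}

Let $R$ be given by Lemma~\ref{l8}, and fix $T\ge3$ with $C_1e^{-c_1T}\le\frac14$. Following the weighting argument of Hairer and Mattingly \cite{HM}, we show that
$$W=U+\varepsilon\Psi,\qquad\varepsilon=\frac q{2C_1},\qquad q=\min(p_0,1-e^{-2\gamma}),$$
contracts in mean over the time $T$.

Assume first that $\Psi(0)\le\rho$, $\PP$-a.s. Then $\Psi(\sigma)\le\rho$ on $\{\sigma\le1\}$. We apply Lemma~\ref{l8} to the solution shifted by $\sigma\wedge1$ and conditioned on $\{\sigma\le1\}$, if this event has positive probability. By optional stopping and \eqref{e24},
\begin{align*}
\EE U(T)&\le\EE[U(1);\,\sigma>1]+\EE[U(\sigma+2);\,\sigma\le1]\\
&\le\EE[U(1);\,\sigma>1]+(1-p_0)\PP[\sigma\le1]\le(1-q)\EE U(0).
\end{align*}
Together with \eqref{e26}, this gives $\EE W(T)\le(1-q/2)\EE W(0)$.

Assume next that $\Psi(0)>\rho=4C_1$, $\PP$-a.s. Then $U(0)=1$, and \eqref{e26} gives $\EE\Psi(T)\le\frac12\EE\Psi(0)$. Hence
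$$\EE W(T)\le1+\frac\varepsilon2\,\EE\Psi(0)\le\frac{1+\varepsilon\rho/2}{1+\varepsilon\rho}\,\EE W(0).$$

By conditioning on $\{\Psi(0)\le\rho\}$ and on its complement, we get $\EE W(T)\le\vartheta\,\EE W(0)$ for every solution, with a fixed $\vartheta\in(0,1)$. By shifting, $\EE W(kT)\le\vartheta^k\EE W(0)$ for all $k\in\mathbb N$. We have $\varepsilon\Psi\le W\le(\varepsilon+r^{-2})\Psi$, and \eqref{e26} gives $\EE\Psi(t)\le C\,\EE\Psi(kT)$ for $t\ge kT$. Therefore
$$\EE\Psi(t)\le Ce^{-\kappa t}\EE\Psi(0),\qquad\kappa=T^{-1}\log(1/\vartheta).$$
For a weak solution we have $|v(t)|^2\le C_G\Psi(t)$ and $\Psi(0)\le C_G|x-X_e|^2$. This proves \eqref{e5}.

To prove \eqref{e6}, let $\sigma_k=\inf\{t\ge k;\ \Psi(t)\ge r^2\}$. Applying \eqref{e24} after a shift by $k$, we find
$$\PP[\sigma_k<\infty]\le\EE U(k)\le r^{-2}\EE\Psi(k)\to0.$$
The nonnegative supermartingale $e^{2\gamma(t\wedge\sigma_k)}U(t\wedge\sigma_k)$, $t\ge k$, has bounded paths, $\PP$-a.s. On $\{\sigma_k=\infty\}$ it equals $r^{-2}e^{2\gamma t}\Psi(t)$. Since the paths of $v$ are bounded in $H$ on $[0,k]$, the supremum in \eqref{e6} is finite almost surely on $\{\sigma_k=\infty\}$. Letting $k\to\infty$ gives \eqref{e6}.

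Finally, $\PP[\sigma<\infty]\le U(0)\le C_Gr^{-2}|x-X_e|^2$ by \eqref{e24}. On $\{\sigma=\infty\}$ we have $|v(t)|^2\le C_Gr^2U(t)$ for all $t$. The maximal inequality for the supermartingale $e^{2\gamma(t\wedge\sigma)}U(t\wedge\sigma)$ then yields \eqref{e7}. The proof of Theorem~\ref{t1} is complete.\hfill$\Box$

\begin{remark}
The local estimate \eqref{e7} holds for every $R\in\cali$ satisfying \eqref{e23}. It thus needs only Proposition~\ref{p2} and Lemma~\ref{l6} with $R_1=0$, and is independent of the controllability theorem (ii). For the system linearized at $X_e$, the cubic term in \eqref{e27} is absent. The same $R$ then gives $\EE|v(t)|^2\le Ce^{-2\gamma t}|v(0)|^2$ for all initial data.
\end{remark}

\begin{remark}
Our operator $R$ is different from the one in \cite{B1}, and we make no claim about the nonlinear system with that controller. Both parts of the Stratonovich differential are used here. The correction $\frac12R^2$ provides local stability and an absorbing ball, but it does not rule out other invariant sets inside this ball. The martingale part makes the solution leave them.
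\end{remark}

\section{Conclusions}

Any smooth steady Navier--Stokes flow in a smooth bounded connected domain of dimension two or three can be made globally exponentially stable, in mean square and with probability one, by a linear finite-rank feedback multiplied by one Stratonovich white noise. Measurement and actuation take place in an arbitrary open subset, and one controller serves all initial data of finite energy.

The construction relies on compactness, so it gives no useful bound on the rank of $R$, on the mean square rate $\kappa$, or on the random time after which the prescribed rate $\gamma$ sets in. In dimension three the result applies to all weak solutions satisfying the strong energy inequality, and it does not assert their uniqueness or regularity. Whether a deterministic time-independent linear internal feedback can achieve global stabilization is not settled by this work.

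\end{document}
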